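\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\B{\mathbb B}
\def\cC{\mathcal C}\def\cH{\mathcal H}\def\cU{\mathcal U}\def\cY{\mathcal Y}
\def\bE{\boldsymbol E}\def\bD{\boldsymbol D}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sel}{Sel}

\title{\textbf{The Minimax Cost of Pre-training\\ in Latent Diffusion Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent diffusion models presume that a Lipschitz encoder-decoder with $k$ latent coordinates reconstructs the data up to some error $\delta_0$. We determine how closely $n$ observations allow one to approach $\delta_0$, for arbitrary bounded data in arbitrary ambient dimension. Up to logarithms, the minimax excess reconstruction error is
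$n^{-2/(k+2)}+n^{-1/(k-1)}$, with a phase transition at $k=4$. It is attained, without knowledge of $k$, by a pair whose latent dimension and Lipschitz constants are $O(\log^2n)$. Some enlargement is necessary: with bounded latent dimension and bounded Lipschitz constants, every method needs a sample that is exponential in the ambient dimension. For $k\ge10$ we also settle the end-to-end problem. A latent Schr\"odinger bridge has squared Wasserstein error $\delta_0+\widetilde O(n^{-1/(k-1)})$, and no generative model improves this exponent. We assume nothing about densities, in the data space or in the learned latent space.

\vspace{0.4cm}\noindent{\bf KEY WORDS}: Latent diffusion models, Encoder-decoder, Minimax rate, Stability, Curse of dimensionality.
\end{abstract}

\section{Introduction}

Large diffusion models are usually trained in two stages \cite{rombach}. An encoder-decoder is fitted first, and a diffusion is then run among the codes. The statistical theory of the second stage is well developed \cite{oko,tang,azangulov,sal}. Much less is known about the first, especially when compression is lossy, as it is in practice.

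Jiao, Kang, Lin, Liu and Zuo \cite{jiao} analyzed both stages together. They asked how encoder-decoder errors reach the generated distribution, and how the pre-training sample size affects accuracy and stability. Their premise is that some Lipschitz pair with $k$ latent coordinates reconstructs data in $\R^d$ with mean squared error $\delta_0$. From $n$ pre-training observations they obtain the error $\delta_0+\widetilde O(n^{-1/(d+2)})$. The curse of dimensionality is thus moved into pre-training. Their end-to-end bound also assumes that the \emph{learned} encoder produces a smooth latent density bounded away from zero. This leaves the following questions.

{\it How many observations does pre-training really need? Can the learned maps be both accurate and stable? What is the best generative guarantee that follows from compressibility alone?}

We treat $\delta_0$ as a benchmark and study the excess over it, with leading constant one and uniformly in $d$. The answer is governed by
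\begin{equation}\label{rho}
\rho_n:=n^{-\frac2{k+2}}+n^{-\frac1{k-1}} .
\end{equation}
For $k\ge3$ this is polynomially smaller than $n^{-1/k}$, the rate of uniform convergence for Lipschitz functions on the latent cube. The reason is that a Lipschitz decoder can exploit fine structure only with a small amplitude. If it gains noticeably from such structure, then a learner gains more by shrinking its reconstructions toward training points or their averages.

Our contributions are as follows.
\begin{itemize}
\item \emph{Accuracy.} For every $k\ge2$, the minimax excess reconstruction error is $\rho_n$ up to logarithms. One procedure attains it for all $k$ simultaneously. This removes the need to select the latent dimension, a problem raised in \cite{jiao}.
\item \emph{Stability.} The rate is attained with latent dimension and Lipschitz constants $O(\log^2 n)$. Conversely, latent dimension $m$ and Lipschitz product $\Lambda$ force an excess of order $(5\Lambda)^{-2m/k}$ in high dimension, unless $n$ is exponential in $d$. A stable learner must therefore use more latent coordinates than the pair it competes with.
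\item \emph{Generation.} For $k\ge10$, a latent Schr\"odinger bridge attains squared Wasserstein error $\delta_0+\widetilde O(\rho_n)$. The matching lower bound holds for every estimator of the distribution, latent or not.
\end{itemize}

\subsection{Related work}

The closest work is \cite{jiao}, where our $k$ and $n$ are written $d^*$ and $\mathcal M$. Chong and Feng \cite{chong} bound the reconstruction error when a smooth pair reconstructs perfectly. Liu et al.\ \cite{liu} analyze chart autoencoders trained on noisy and clean pairs from a manifold. Yu and Yu \cite{yu} study the reuse of a latent space under shift. Intrinsic rates for diffusion models are known when the distribution itself has low dimension \cite{tang,azangulov,cbb}. In our setting the residual is arbitrary and may have full dimension.

Excess risk for principal curves and manifolds was studied in \cite{kegl,fmn}. Quantizers with $N$ points can be learned at the dimension-free rate $\widetilde O(\sqrt{N/n})$ \cite{fmn,appert}, and faster under a margin condition \cite{levrard}. Applied to a net of the decoder's range, the first bound gives the excess $\widetilde O(n^{-1/(k+2)})$, with a discontinuous encoder. Quantizers were used to estimate measures in $W_2$ in \cite{canas}.

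Both exponents in \eqref{rho} occur as lower bounds in the work of Rakhlin, Sridharan and Tsybakov \cite{rst} on misspecified regression with entropy exponent $k$. Their upper bound for $k>2$ is $n^{-1/k}$. Our lower bound borrows their idea of a signal larger than the benchmark class can express. The value of memorizing rare examples was stressed by Feldman \cite{feldman}. Our codebooks combine boosting \cite{schapire}, sample averages as candidate centers \cite{inaba}, and the fourth moment method \cite{he}.

Cohen, DeVore, Petrova and Wojtaszczyk \cite{cdpw} built stable pairs from the Johnson--Lindenstrauss lemma and Kirszbraun's theorem, with error three times a covering radius. An excess risk bound cannot afford any such factor. Lemma \ref{stab} obtains the factor one at each point, using random partitions of unity in the spirit of \cite{leenaor} and the exponential shifts of \cite{mpvx}.

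\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|Z\|^2=\E|Z|^2$, and $\B$ for the closed unit ball of $\R^d$. The set of probability measures on $\B$ is $\mathcal P_d$. The integer $k\ge2$ and the numbers $\xi_{\bE}\ge1$, $\xi_{\bD}\ge2$ are fixed. Constants $c,C>0$ depend at most on $k$ and $\xi_{\bD}$, and $n$ is assumed to exceed such a constant. The symbol $\widetilde O$ hides powers of $\log n$. A number is \emph{dyadic} if it is an integer power of two. We put $N_l=2^{kl}$. Estimators may be randomized, and maximizers, extensions and couplings are chosen measurably.

\subsection{Outlines}

Section \ref{prel} gives definitions and standard facts. Section \ref{method} describes the estimators, Section \ref{theory} states the results, and Section \ref{concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{prel}

We observe $n$ independent copies of $X\sim P\in\mathcal P_d$.

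\begin{definition}[Encoder-decoder pairs]
A pair of dimension $m$ consists of maps $\bE:\R^d\to[-1,1]^m$ and $\bD:\R^m\to\B$. It has \emph{type} $(m,\Lambda)$, where $\Lambda\ge1$, if $\Lip(\bE)\Lip(\bD)\le\Lambda$. Its reconstruction error is $\cH_P(\bE,\bD)=\E|X-\bD(\bE(X))|^2$. The benchmark is
\[
\delta_0(P)=\inf\{\cH_P(\bE,\bD):\ \text{dimension }k,\ \Lip(\bE)\le\xi_{\bE},\ \Lip(\bD)\le\xi_{\bD}\}.
\]
\end{definition}

Data in $[-1,1]^d$, as in \cite{jiao}, are covered after division by $\sqrt d$. Our upper bounds never use the constraint on $\Lip(\bE)$.

\begin{definition}[Wasserstein distance]
$W_2^2(P,P')$ is the infimum of $\E|X-X'|^2$ over all couplings of $X\sim P$ and $X'\sim P'$.
\end{definition}

\begin{definition}[Codebooks]
For a finite set $\cC\subset\B$, let $c_\cC(x)$ be a point of $\cC$ nearest to $x$. Put
\[
\ell_\cC(x)=|x-c_\cC(x)|^2,\qquad R(\cC)=\int\ell_\cC\,dP,\qquad q(N)=\min_{|\cC|\le N}R(\cC).
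\]
\end{definition}

Projection onto $\B$ shows that $\|X-Z\|^2\ge q(N)$ for every random vector $Z$ with at most $N$ values.

\begin{proposition}[Schr\"odinger bridge \cite{wang,jiao}]\label{bridge}
Let $\nu$ be a compactly supported law on $\R^m$, and let $\nu_t$ be the density of $\nu*\mathcal N(0,tI_m)$. The solution of
\begin{equation}\label{sde}
dz_t=\nabla\log\nu_{1-t}(z_t)\,dt+dw_t,\qquad z_0\sim\nu_1,
\end{equation}
where $w$ is a Brownian motion, satisfies $z_t\sim\nu_{1-t}$ for $0\le t<1$.
\end{proposition}

\begin{proposition}\label{facts}
(i) \cite{kirszbraun} A Lipschitz map from a subset of a Euclidean space into a closed convex subset of another extends to the whole space, with the same constant and target.

(ii) \cite[Lemma 5.1 and a union bound]{baraniuk} Given $K$ subspaces of $\R^d$ of dimension at most $s$, there is a linear map $G:\R^d\to\R^m$ with $m\le C(s+\log K)$ such that $|z|/2\le|Gz|\le|z|$ on their union.

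(iii) \cite{milne} There is a surjection $\gamma:[0,1]\to[-1,1]^k$ with $|\gamma(t)-\gamma(t')|\le C|t-t'|^{1/k}$.
\end{proposition}

\section{Method}\label{method}

We first learn a codebook and turn it into a stable pair. We then use codebooks to define the terminal law of a latent bridge.

\subsection{Pre-training}\label{pre}

Let $\cU$ be the set of dyadic numbers in $[1/n,4]$.

\noindent\textbf{Selection.} This step takes a codebook $\cC$ and two fresh batches $\cY,\cY'$ of $b$ observations each. Let $S$ range over all lists of $N$ vectors, each an average of $s$ points of $\cY$. There are at most $b^{Ns}$ lists. Put
\[
\cC[S,t]=\{(1-t)c+tv:\ c\in\cC,\ v\in S\},\qquad
G_S=\{x:\ \ell_{\cC[S,t]}(x)\le\ell_\cC(x)-\alpha\}.
\]
Let $\widehat S$ maximize the number of points of $\cY'$ in $G_S$. Define $\Sel(\cC;N,s,t,\alpha)=\cC[\widehat S,t]$ if $Ns\le b$, and let it be empty otherwise.

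\noindent\textbf{Boosting.} Fix an integer $N\ge1$ and start from $\cC=\{0\}$. Run $r_n=\lceil1536\log n\rceil$ rounds with batch size $\lfloor n/(4r_n)\rfloor$. Each round draws two new batches and adds to $\cC$, simultaneously, the sets
\[
\Sel(\cC;N',128/u,1,u/2),\qquad u\in\cU,\quad 1\le N'<2N\ \text{dyadic}.
\]
Call the result $\cC(N)$. It uses only the first half of the sample, and
\[
|\cC(N)|\le\overline N:=1+4Nr_n|\cU|\le CN\log^2n .
\]

\noindent\textbf{Shrinkage.} Let $\cC=\cC(n)$, and take two batches $\cY,\cY'$ of size $\lfloor n/4\rfloor$ from the second half. The final codebook $\widehat\cC$ consists of $\cC$ together with
\begin{itemize}
\item[(a)] the sets $\Sel(\cC;N,s,su/32,su^2/64)$, for $u\in\cU$ and dyadic $N,s\ge1$ with $su\le4$;
\item[(b)] the projections onto $\B$ of $c+t(y-c)$, for $c\in\cC$, $y\in\cY$ and $t\in[-1,1]\cap\frac1{100n}\mathbb Z$.
\end{itemize}
Thus $|\widehat\cC|\le Cn^3\log^2n\le n^4$.

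\noindent\textbf{Stabilization.} Lemma \ref{stab}(i) converts $\widehat\cC$ into a pair $(\widehat\bE,\widehat\bD)$. None of these steps uses $k$, $\xi_{\bE}$ or $\xi_{\bD}$.

\subsection{Latent Diffusion Modeling}\label{ldm}

Here $k\ge10$ is given. Let $L$ be the largest integer with $2^{(k-1)L}\le n/(36\log n)$, and set
\[
g=2^{-L},\qquad j=2\Big\lceil\frac L{k-4}\Big\rceil,\qquad l_0=\lceil L/2\rceil,\qquad J=L-j/2 .
\]
Then $j<l_0<J<L$ for large $n$. From the first half of the sample compute $\cC_l=\cC(N_l)$ for $l\le J$, and $\cC_*=\cC(N_*)$ with $N_*=N_j\overline{N_j}$. Write $\beta=c_{\cC_j}$. For $J<l\le L$ put
\[
t_l=4^{l-L},\qquad\theta_l=g/t_l^2,\qquad\Theta=\sum_{J<l\le L}\theta_l\le g4^j .
\]
Define a randomized map by
\[
\Psi(x)=\begin{cases}
\beta(x)+t_l(x-\beta(x))&\text{with probability }\theta_l,\quad J<l\le L,\\
c_{\cC_*}(x)&\text{with probability }\pi_*=\sum_{J<l\le L}(9+2t_l)\theta_l,\\
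c_{\cC_l}(x)&\text{with probability }\pi_l=4^{-l}/g,\quad l_0<l\le J,\\
c_{\cC_{l_0}}(x)&\text{with the remaining probability }\pi_{l_0}.
\end{cases}
\]
We have $\sum_{l_0<l\le J}\pi_l\le1/3$ and $\Theta\le16g^{1/3}$. Hence $\Theta\le1/72$ and $\pi_{l_0}\ge1/2$ for large $n$. Let $\widehat P$ be the law, given the data, of $\Psi$ applied to a uniformly chosen point of the second half of the sample. Most points are quantized, and a few keep a fraction of their own detail.

The law $\widehat P$ has at most $n^2$ atoms. Apply Proposition \ref{facts}(ii) to the spans of pairs of atoms. This gives a linear encoder $G$ with $m\le C\log n$ coordinates. By Proposition \ref{facts}(i), its inverse on the atoms extends to a $2$-Lipschitz decoder $\bD_G:\R^m\to\B$. For $\nu=G_\#\widehat P$, each $\nu_t$ is a known finite Gaussian mixture, so the drift in \eqref{sde} is explicit.

\begin{algorithm}[H]
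\caption{Latent bridge with random shrinkage}\label{alg}
\begin{enumerate}
\item Compute $\widehat P$, $G$, $\bD_G$ and $\nu=G_\#\widehat P$.
\item Draw $z_0\sim\nu*\mathcal N(0,I_m)$ and run \eqref{sde} until $T=1-1/(mn^2)$.
\item Output $\bD_G(z_T)$. Its law given the data is denoted by $\widehat P_T$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Analysis}\label{theory}

We bound the error of pre-training, then that of generation, and finally show that both bounds are optimal.

\subsection{Error Bounds in Pre-training}

The first lemma compares a Lipschitz pair with a mixture of quantizers at several resolutions.

\begin{lemma}[Approximation Error]\label{approx}
Let $(\bE,\bD)$ have dimension $k$ and $\Lip(\bD)\le\xi_{\bD}$. On an enlarged probability space there are nested partitions $\mathcal A_0,\mathcal A_1,\dots$, where $\mathcal A_l$ has $N_l$ cells of equal probability, with the following property. Put $\eta_l=\E[X\mid\mathcal A_l]$ and $Q_l=\|X-\eta_l\|^2\ge q(N_l)$. For every $L$ and every probability vector $(\pi_0,\dots,\pi_L)$ with $\pi_L>0$,
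\[
\sum_{l=0}^L\pi_lQ_l\le\cH_P(\bE,\bD)+C2^{-L}+C\sum_{l=1}^L4^{-l}\,\frac{1-\omega_l}{\omega_l},
\qquad\omega_l:=\sum_{i\ge l}\pi_i .
\]
\end{lemma}

The second lemma shows that $\widehat\cC$ competes with every such mixture. It remains informative when some of the quantizers have far more than $n$ points.

\begin{lemma}[Statistical Error]\label{stat}
(i) For $1\le N'\le N$, we have $\E R(\cC(N))\le q(N')+CN'\log^3n/n$.

(ii) For all positive integers $K_0,\dots,K_L$ and every probability vector $\pi$,
\[
\E R(\widehat\cC)\le\sum_l\pi_l\,q(K_l)+\frac{C\log^4n}{n}\Big(\sum_l\pi_l\sqrt{K_l}\Big)^2 .
\]
\end{lemma}

The third removes the discontinuity of nearest-point encoding at almost no cost.

\begin{lemma}[Stabilization]\label{stab}
Let $\cC\subset\B$ with $1\le|\cC|\le n^4$. There is a random pair such that
\[
\E|x-\bD(\bE(x))|^2\le\ell_\cC(x)+\frac{C\log n}{n}\qquad\text{for every }x\in\B .
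\]
It can be chosen in either of two ways:

(i) with dimension at most $C\log^2n$, $\Lip(\bE)\le C\log^2n$ and $\Lip(\bD)\le2$;

(ii) with any prescribed dimension, $\Lip(\bE)\le2n^2$ and $\Lip(\bD)\le2n^4$.

\noindent The constants are absolute.
\end{lemma}

\begin{theorem}[Error Bound for Pre-training]\label{upper}
The pair $(\widehat\bE,\widehat\bD)$ has dimension $O(\log^2n)$, and $\Lip(\widehat\bE)=O(\log^2n)$, $\Lip(\widehat\bD)\le2$. For all $d$ and $P\in\mathcal P_d$,
\[
\E\,\cH_P(\widehat\bE,\widehat\bD)\le\delta_0(P)+C\rho_n\log^6n .
\]
For every target law $P'\in\mathcal P_d$,
\[
\big(\E\,\cH_{P'}(\widehat\bE,\widehat\bD)\big)^{1/2}\le\big(\delta_0(P)+C\rho_n\log^6n\big)^{1/2}+W_2(P,P').
\]
Both bounds also hold for a pair of type $(k,4n^6)$.
\end{theorem}

Theorem \ref{upper} enlarges either the latent space or the Lipschitz constants. One of the two is unavoidable.

\begin{theorem}[Price of Stability]\label{price}
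Let $m\ge1$, $\Lambda\ge1$ and $\varepsilon=(5\Lambda)^{-2m/k}$. Suppose that $d\ge C\varepsilon^{-1}m\log(3\Lambda d)$ and $n\le e^{cd}$. Then every estimator $(\widetilde\bE,\widetilde\bD)$ of type $(m,\Lambda)$ satisfies
\[
\sup_{P\in\mathcal P_d}\big\{\E\,\cH_P(\widetilde\bE,\widetilde\bD)-\delta_0(P)\big\}\ge c\,\varepsilon .
\]
\end{theorem}

\begin{remark}
Theorem \ref{price} applies to empirical risk minimization over the benchmark class, and over any constant enlargement of it. For these methods the ambient curse is real. More generally, a polynomial rate that is uniform in $d$ requires $m\log(5\Lambda)$ to be at least of order $\log n$. If $m=k$, then $\Lambda$ must be polynomial in $n$. If $\Lambda$ is polylogarithmic, then $m$ must be at least of order $\log n/\log\log n$. These are the two regimes of Theorem \ref{upper}.
\end{remark}

\subsection{Error Bounds in Latent Diffusion Modeling}

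A generator faces a difficulty that an encoder does not. Extra codewords never harm reconstruction, but a generator must assign them masses, and these cannot be estimated at the finest resolutions. The weights of $\Psi$ limit the possible loss at each resolution to $\widetilde O(g)$.

\begin{theorem}[Error Bound for Generation]\label{gen}
Let $k\ge10$. For all $d$ and $P\in\mathcal P_d$, the output of Algorithm \ref{alg} satisfies
\[
\E\,W_2^2(\widehat P_T,P)\le\delta_0(P)+Cn^{-\frac1{k-1}}\log^4n .
\]
\end{theorem}

\begin{remark}
For a target $P'$, the triangle inequality gives
\[
\E W_2(\widehat P_T,P')\le\delta_0(P)^{1/2}+\widetilde O\big(n^{-\frac1{2(k-1)}}\big)+W_2(P,P').
\]
The pre-training term in the main theorem of \cite{jiao} is $n^{-1/(2(d+2))}$. There the shift is also multiplied by Lipschitz constants, and the learned latent density must satisfy three regularity assumptions. Our bound uses only the sample from $P$. We do not study how target observations could reduce the shift term.
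\end{remark}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $k\ge2$.

(i) If $d\ge C\rho_n^{-1}m\log(\Lambda n)$, every estimator $(\widetilde\bE,\widetilde\bD)$ of type $(m,\Lambda)$ satisfies
\[
\sup_{P\in\mathcal P_d}\big\{\E\,\cH_P(\widetilde\bE,\widetilde\bD)-\delta_0(P)\big\}\ge c\rho_n .
\]

(ii) If $d\ge C\rho_n^{-1}\log n$, every estimator $\widetilde P$ of the distribution satisfies
\[
\sup_{P\in\mathcal P_d}\big\{\E\,W_2^2(\widetilde P,P)-\delta_0(P)\big\}\ge c\rho_n .
\]

Consequently, up to logarithmic factors, $\rho_n$ is the dimension-free minimax rate of pre-training for every $k\ge2$, and of generation for every $k\ge10$.
\end{theorem}

\begin{remark}
In (i), $m$ and $\Lambda$ may be arbitrary functions of $n$. Some restriction independent of $d$ is needed to exclude the identity map. The first term of $\rho_n$ dominates for $k<4$ and reflects the estimation of cell means from many observations each. The second dominates for $k>4$ and comes from cells so small that most are never observed.
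\end{remark}

\section{Conclusion}\label{concl}

Lipschitz compressibility alone suffices to remove the ambient dimension from pre-training and generation, and the optimal excess error is $\rho_n$ up to logarithms. A stable learner needs an overcomplete latent space to reach it, and polylogarithmically many coordinates are enough.

The results are statistical. The selection step is an exhaustive search, the stable pair is not exhibited as a small network, and the bridge is analyzed in continuous time. The rates are worst-case over $\delta_0$. For $k<10$ we have no matching upper bound for generation. The least latent dimension compatible with polylogarithmic Lipschitz constants is located only between the orders $\log n/\log\log n$ and $\log^2n$.

\section*{Appendix}
\appendix

Sections \ref{A} and \ref{Bs} prove Lemmas \ref{approx} and \ref{stat}. Section \ref{Cs} completes the analysis of pre-training, Section \ref{Ds} treats generation, and Section \ref{Es} proves the lower bounds. Section \ref{Fs} collects auxiliary lemmas.

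\section{Approximation Error}\label{A}

\begin{proof}[Proof of Lemma \ref{approx}]
Let $F=\bD(\bE(X))$ and $S=\min\gamma^{-1}(\bE(X))$, with $\gamma$ from Proposition \ref{facts}(iii). After randomizing at the atoms of $S$, write $S=\psi(U)$, where $U$ is uniform on $[0,1]$ and $\psi:[0,1]\to[0,1]$ is nondecreasing. Let $\mathcal A_l$ record which of $N_l$ equal intervals contains $U$, and put $F_l=\E[F\mid\mathcal A_l]$. The oscillations $o_i$ of $\psi$ on these intervals sum to at most one. Since $F=\bD(\gamma(\psi(U)))$ and $k\ge2$, concavity gives
\[
\|F-F_l\|^2\le\frac C{N_l}\sum_io_i^{2/k}\le CN_l^{-2/k}=C4^{-l}.
\]

Let $a_l=\|\eta_l-\eta_{l-1}\|$ and $b_l=\|F_l-F_{l-1}\|\le C2^{-l}$. Since $X,F,F_L\in\B$, we have $\|X-F_L\|^2\le\|X-F\|^2+4\|F-F_L\|$. Orthogonality of martingale increments then yields
\[
\cH_P(\bE,\bD)+C2^{-L}\ge\|X-F_L\|^2=Q_L+\|\eta_L-F_L\|^2\ge Q_L+\sum_{l=1}^L(a_l-b_l)^2 .
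\]
Also $Q_i=Q_L+\sum_{i<l\le L}a_l^2$, so that $\sum_i\pi_iQ_i=Q_L+\sum_{l=1}^L(1-\omega_l)a_l^2$. Subtract, and use
\[
(1-\omega)a^2-(a-b)^2=2ab-\omega a^2-b^2\le b^2(1-\omega)/\omega .\qedhere
\]
\end{proof}

\section{Statistical Error}\label{Bs}

Rounding up, it suffices to compare with $q(K)$ for dyadic $K$. Fix the Voronoi partition of an optimal $K$-point codebook, ignoring null cells. Let $A(x)$ be the cell of $x$, let $\mu(x)=\E[X\mid X\in A(x)]$, and put $\ell^*(x)=|x-\mu(x)|^2$. Then $\int\ell^*dP\le q(K)$. For the current codebook $\cC$ define
\[
\Delta=R(\cC)-q(K),\qquad B_u=\{x\in\B:\ell_\cC(x)-\ell^*(x)\ge u\},\qquad p_u=P(B_u).
\]
Every $z\le4$ satisfies $z\le2/n+2\sum_{u\in\cU}u\mathbf 1\{z\ge u\}$. Therefore
\begin{equation}\label{layer}
\Delta\le\frac2n+2\sum_{u\in\cU}up_u .
\end{equation}

For given $s$, let $S^*$ list the average of the first $s$ points of $\cY$ in each cell that has so many. Pad the list arbitrarily to length $K$. Given the cells of all the points, these averages are formed from independent draws from the conditional laws. Call a cell \emph{heavy} if its mass is at least $2s/b$. The other cells have total mass at most $2Ks/b$. A heavy cell receives at least $s$ points with probability at least $1/3$, by Cantelli's inequality for a binomial variable of mean at least $2s\ge2$.

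\begin{proof}[Proof of Lemma \ref{stat}(i)]
Let $K$ be dyadic with $N'\le K<2N'$. Condition on the codebook at the start of a round, and let $\Gamma(x)\ge0$ be the decrease of $\ell_\cC(x)$ during the round.

Fix $u\in\cU$ and $s=128/u$, and suppose that $Ks\le b$. Let $x\in B_u$ lie in a heavy cell. By Lemma \ref{average}, with probability at least $1/96$,
\[
\ell_{S^*}(x)\le\ell^*(x)+48/s\le\ell_\cC(x)-u/2 .
\]
Thus $\E P(G_{S^*})\ge(p_u-2Ks/b)/96$. Lemma \ref{select}, applied given $\cY$, gives
\[
\E P(\Gamma\ge u/2)\ge\frac{p_u}{192}-\frac{Ks\log n}b .
\]
This inequality is trivial if $Ks>b$. Multiply it by $u$ and sum over $\cU$. Since $\sum_uu\mathbf 1\{2\Gamma\ge u\}\le4\Gamma$, \eqref{layer} yields
\[
\E\int\Gamma\,dP\ge\frac{\Delta}{1536}-\frac{CK\log^2n}b .
\]
Each round therefore replaces $\E\Delta$ by at most $(1-1/1536)\E\Delta+CK\log^2n/b$. Initially $\Delta\le1$. After $r_n$ rounds $\E\Delta\le1/n+CK\log^2n/b$, and $b\ge cn/\log n$.
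\end{proof}

\begin{proof}[Proof of Lemma \ref{stat}(ii)]
Condition on $\cC=\cC(n)$. Now $b=\lfloor n/4\rfloor$, and $K$ is any dyadic positive integer. Put $\Gamma=R(\cC)-\E[R(\widehat\cC)\mid\cC]\ge0$, which does not depend on $K$. We claim that for each $u\in\cU$ with $p:=p_u>0$,
\begin{equation}\label{weak}
\Gamma\ge c\,pu^2\min\{1/u,s_0\},\qquad s_0:=\frac{pb}{48K\log n}.
\end{equation}

Let $s\ge1$ be the largest dyadic number not exceeding $\min\{4/u,\max(1,s_0)\}$. For $x\in B_u$ write $c_x=c_\cC(x)$ and $\mu=\mu(x)$, and let $Y\sim P(\cdot\mid A(x))$. Then
\begin{equation}\label{corr}
2\langle x-c_x,\mu-c_x\rangle=\ell_\cC(x)-\ell^*(x)+|\mu-c_x|^2\ge u+|\mu-c_x|^2 .
\end{equation}
Hence $v(x):=\E\langle x-c_x,Y-c_x\rangle^2\ge u^2/4$. Let $B'=\{x\in B_u:v(x)>su^2/256\}$.

\emph{Case 1: $P(B')\ge p/2$.} Here single observations suffice. Let $x\in B'$, suppose that $\cY$ meets $A(x)$, and let $Y$ be its first point there. Put $\zeta=\langle x-c_x,Y-c_x\rangle\in[-4,4]$ and take the grid value $t$ nearest to $\zeta/4$. The corresponding codeword in (b) lowers the loss at $x$ by at least
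\[
2t\zeta-4t^2\ge\zeta^2/4-(100n)^{-2}.
\]
Since $u\ge1/n$, the right side has expectation at least $su^2/2048$.

Cells of mass less than $p/(4K)$ carry total mass at most $p/4$. Any other cell meets $\cY$ with probability at least $\frac12\min\{1,bp/(4K)\}\ge\frac12\min\{1,s_0\}$. So $\Gamma\ge cpu^2s\min\{1,s_0\}$, which implies \eqref{weak}.

\emph{Case 2: $P(B_u\setminus B')>p/2$.} Then $s>1$, because $v\ge u^2/4$. Hence $s\le s_0$ and $Ks\le b$. Let $x\in B_u\setminus B'$, let $\bar Y$ be the average of $s$ independent copies of $Y$, and put $t=su/32\le1/8$. By \eqref{corr},
\begin{align*}
|x-c_x|^2-|x-c_x-t(\bar Y-c_x)|^2&=2t\langle x-c_x,\bar Y-c_x\rangle-t^2|\bar Y-c_x|^2\\
&\ge tu+2t\langle x-c_x,\bar Y-\mu\rangle-2t^2|\bar Y-\mu|^2 .
\end{align*}
The last inner product has variance at most $v(x)/s\le u^2/256$, and $\E|\bar Y-\mu|^2\le1/s$. So with probability at least $1/2$, the inner product is at least $-u/8$ and $|\bar Y-\mu|^2\le4/s$. The decrease is then at least $tu/2=su^2/64$.

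Cells that are not heavy carry mass at most $2Ks/b\le p/4$. Thus $\E P(G_{S^*})\ge p/24$. Lemma \ref{select} gives $\E P(G_{\widehat S})\ge\frac12(p/24-Ks\log n/b)\ge p/96$. The codewords in (a) therefore give $\Gamma\ge cpsu^2$, and \eqref{weak} follows.

Solve \eqref{weak} for $up_u$ and insert the result in \eqref{layer}:
\[
\Delta\le2/n+C\Gamma\log n+C\sqrt{\Gamma K\log^3n/n}.
\]
By concavity the same holds for $\E\Delta$ and $\bar\Gamma=\E\Gamma$. We also have $\E\Delta\le CK\log^3n/n$, by part (i) if $K\le n$ and trivially otherwise. A minimum is at most a geometric mean, so the two bounds give
\[
\E R(\cC)\le q(K)+2/n+\sqrt{\lambda K\bar\Gamma},\qquad\lambda=C\log^4n/n .
\]
After doubling $\lambda$ this holds for all integers $K\ge1$. Average over $K=K_l$ with weights $\pi_l$ and subtract $\bar\Gamma$. The claim follows from $a\sqrt{\bar\Gamma}-\bar\Gamma\le a^2/4$.
\end{proof}

\section{Pre-training}\label{Cs}

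\begin{proof}[Proof of Lemma \ref{stab}(i)]
Write $c(x)=c_\cC(x)$ and $\ell=\ell_\cC$. Let $V_a$ be the closed Voronoi cell of $a\in\cC$.

\emph{Step 1: a local scale.} For $x\in\R^d$ define
\[
r_0(x)=\max_{a,a'\in\cC}\{|a-a'|-2\dist(x,V_a)-2\dist(x,V_{a'})\},\qquad r(x)=\max\{r_0(x),1/n\}.
\]
The function $r$ is $4$-Lipschitz. Taking $a=c(x)$ and $a'=c(y)$ shows that
\begin{equation}\label{jump}
|c(x)-c(y)|\le r(x)+2|x-y| .
\end{equation}
Let $\mathcal V$ consist of the points $a+t(a'-a)$ with $a,a'\in\cC$ and $t\in[0,1]\cap\frac1{16n}\mathbb Z$. Then $|\mathcal V|\le n^{10}$. For $v\in\mathcal V$ put
\[
O_v=\{y\in\R^d:\ |y-v|^2\le\ell(y)+1/n,\ \ |v-c(y)|\le3r(y)\}.
\]

\emph{Step 2: the ball of radius $r(x)/128$ about any $x$ lies in some $O_v$.} Write $r=r(x)$. If $r_0(x)<1/n$, take $v=c(x)$.

Otherwise, by the triangle inequality, one member $a$ of a maximizing pair satisfies $|a-c(x)|-2\dist(x,V_a)\ge r/2$. Let $e$ be the unit vector along $a-c(x)$. Every $y\in V_a$ has $\langle y-c(x),e\rangle\ge|a-c(x)|/2$. Hence $\langle x-c(x),e\rangle\ge r/4$. The grid on the segment from $c(x)$ to $a$ has spacing at most $1/(8n)\le r/8$. So there is $v=c(x)+te\in\mathcal V$ with $r/8\le t\le r/4$, and
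\[
|x-v|^2\le\ell(x)-t(r/2-t)\le\ell(x)-r^2/32 .
\]

In either case, let $|y-x|\le r/128$. By \eqref{jump}, $|v-c(y)|\le2r\le3r(y)$. Moreover
\[
|y-v|^2-\ell(y)=|x-v|^2-|x-c(y)|^2+2\langle y-x,c(y)-v\rangle\le|x-v|^2-\ell(x)+r^2/32 .
\]
This is at most $1/n$ in both cases. Thus $y\in O_v$.

\emph{Step 3: a sparse partition of unity.} Put
\[
\phi_v(x)=\frac{\min\{r(x),128\dist(x,\R^d\setminus O_v)\}}{r(x)}\in[0,1].
\]
By Step 2, $\max_v\phi_v(x)=1$. The numerator is $128$-Lipschitz, so $|\phi_v(x)-\phi_v(y)|\le132|x-y|/r(x)$. Let $\zeta_v$ be independent standard exponential variables. With $\kappa=1+11\log n$, set
\[
f_v=\kappa\phi_v+\zeta_v,\qquad\widetilde w_v=\big(1+f_v-\max_{v'}f_{v'}\big)_+,\qquad
w_v=\frac{\widetilde w_v}{\sum_{v'}\widetilde w_{v'}},\qquad F=\sum_vw_vv .
\]
The denominator is at least one. Call $v$ \emph{active} at $x$ if $w_v(x)>0$.

Let $s=\lceil3\log n\rceil$. If $\max_v\zeta_v\le\kappa-1$, let $\Omega$ be the set of $x\in\B$ with at most $s$ active points. Otherwise let $\Omega$ be empty. By a union bound and Lemma \ref{clock}, each $x\in\B$ lies in $\Omega$ with probability at least $1-2/n$.

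If $v$ is active at $x\in\Omega$, then $f_v(x)>\kappa-1\ge\zeta_v$. So $\phi_v(x)>0$ and $x\in O_v$. By convexity,
\begin{equation}\label{good}
|x-F(x)|^2\le\ell(x)+1/n\qquad(x\in\Omega).
\end{equation}
Let $x,y\in\Omega$. At most $2s$ points are active at $x$ or $y$, so
\[
\sum_v|w_v(x)-w_v(y)|\le\min\{2,\ Cs\kappa|x-y|/r(x)\}.
\]
By \eqref{jump}, each of these points lies within $4r(x)+14|x-y|$ of $c(x)$. Since $F(x)-F(y)=\sum_v(w_v(x)-w_v(y))(v-c(x))$, the map $F$ is $Cs\kappa$-Lipschitz on $\Omega$.

\emph{Step 4: the pair.} Apply Proposition \ref{facts}(ii) to the spans of $2s$ points of $\mathcal V$. This gives $G$ with $m\le C\log^2n$. On $\Omega$ define $\bE=GF$, which takes values in $[-1,1]^m$. On $\bE(\Omega)$ define $\bD(GF(x))=F(x)$. This map is well defined and $2$-Lipschitz. Extend both maps by Proposition \ref{facts}(i). The loss outside $\Omega$ is at most $4$. By \eqref{good}, the expected loss at $x$ is at most $\ell(x)+9/n$.
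\end{proof}

\begin{proof}[Proof of Lemma \ref{stab}(ii)]
Write $\cC=\{c_1,\dots,c_K\}$ and $f_i(x)=\zeta_i-n|x-c_i|^2$. Let $i(x)$ maximize $f_i(x)$. Let $\Omega$ be the set where the maximum exceeds all other scores by at least $1/n$. The differences $f_i-f_{i'}$ are $4n$-Lipschitz, so points of $\Omega$ with different maximizers are at least $1/(2n^2)$ apart. Put $\bE(x)=(i(x)/K,0,\dots,0)$ on $\Omega$ and $\bD(i/K,0,\dots,0)=c_i$, and extend. The Lipschitz constants are at most $2n^2$ and $2K$. By Lemma \ref{clock}, with probability at least $1-2/n$ we have $x\in\Omega$ and $\max_i\zeta_i\le5\log n$. The loss is then at most $\ell_\cC(x)+5\log n/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose an integer $j\ge1$ such that $g=4^{-j}\in[\rho_n,4\rho_n)$. Let $L=2j$, and let $\pi$ be the probability vector with tails $\omega_l=\min\{1,4^{j-l}\}$, $l\le L$. Lemma \ref{approx}, after taking the infimum over pairs, gives
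\[
\sum_l\pi_lq(N_l)\le\delta_0(P)+Cjg .
\]
Since $\pi_l=0$ for $l<j$,
\[
\frac1n\Big(\sum_l\pi_l\sqrt{N_l}\Big)^2\le\frac1n\Big(\sum_{l=j}^{2j}4^{j-l}2^{kl/2}\Big)^2
\le\frac{(j+1)^2}n\max\{g^{-k/2},g^{2-k}\}\le(j+1)^2g .
\]
The last step uses $g\ge\rho_n$. Lemma \ref{stat}(ii) now gives $\E R(\widehat\cC)\le\delta_0(P)+C\rho_n\log^6n$. Integrating the bound of Lemma \ref{stab} against $P$ proves the first inequality, for either choice of pair. For the second, note that $x\mapsto(\ell_{\widehat\cC}(x)+C\log n/n)^{1/2}$ is $1$-Lipschitz. Apply Minkowski's inequality under an optimal coupling of $P$ and $P'$.
\end{proof}

\section{Bound $\E W_2^2(\widehat P_T,P)$}\label{Ds}

We use the notation of Section \ref{ldm}. Fix a pair in the benchmark class, and take $\mathcal A_l,\eta_l,Q_l$ from Lemma \ref{approx}. Let $\bar P$ be the law of $(X,U)$, with $U$ as in Section \ref{A}. Attach a variable $U_i$ to each of the $b=\lfloor n/2\rfloor$ points $X_i$ of the second half, so that the $(X_i,U_i)$ are independent with law $\bar P$. These variables are used only in the analysis. Put $q_*=q(N_*)$.

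\begin{lemma}\label{memo}
Fix the codebooks and $J<l\le L$. Let $X,X'$ be independent draws from the same uniformly chosen cell of $\mathcal A_l$. Then
\[
M_l:=\E|X-\beta(X')-t_l(X'-\beta(X'))|^2\le6Q_j+4R(\cC_j)-(9+2t_l)q_*+2t_lQ_l+t_l^2 .
\]
\end{lemma}

\begin{proof}
Write $t=t_l$, $\beta'=\beta(X')$, $R=R(\cC_j)$ and $S=\|X-\beta'\|^2$. We have $q_*\le R\le1$ and $q_*\le Q_j$. Since $\|X-X'\|^2=2Q_l$, polarization gives $2\E\langle X-\beta',X'-\beta'\rangle=S+R-2Q_l$. Hence
\begin{equation}\label{Ml}
M_l=(1-t)S+t(2Q_l-R)+t^2R .
\end{equation}
The points $X$ and $X'$ share the value of $\eta_j$. Both $(\eta_j+\beta')/2$ and $2\eta_j-\beta'$ take at most $N_*$ values. The parallelogram law gives
\begin{align*}
R+Q_j&=2\|X'-(\eta_j+\beta')/2\|^2+\tfrac12\|\beta'-\eta_j\|^2\ge2q_*+\tfrac12\|\beta'-\eta_j\|^2,\\
S+q_*&\le S+\|X-(2\eta_j-\beta')\|^2=2Q_j+2\|\beta'-\eta_j\|^2 .
\end{align*}
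So $S\le\bar S:=6Q_j+4R-9q_*$. As $\bar S\ge q_*$, we get $(1-t)S\le\bar S-tq_*$. Insert this in \eqref{Ml}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
By Proposition \ref{bridge}, $W_2(\widehat P_T,\widehat P)\le2\sqrt{m(1-T)}=2/n$. All the laws are supported on $\B$, so it suffices to bound $\E W_2^2(\widehat P,P)$. In Steps 1 and 2 we condition on the codebooks.

\emph{Step 1: the shrunken points.} Let $A_{il}$ be the cell of $\mathcal A_l$ that contains $(X_i,U_i)$. For $J<l\le L$, transport the atom $\beta(X_i)+t_l(X_i-\beta(X_i))$, of mass $\theta_l/b$, according to $\bar P(\cdot\mid A_{il})$. This fills the measure $f\bar P$, where
\[
f=\frac1b\sum_{i=1}^b\sum_{J<l\le L}\theta_lN_l\mathbf 1_{A_{il}} .
\]
At each point, $f$ is an average of $b$ independent nonnegative variables with mean $\Theta$. They are bounded by
\[
\sum_{l\le L}g^{1-k}2^{-(k-4)(L-l)}\le B:=2g^{1-k}\le\frac n{18\log n}.
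\]
From $e^x\le1+2x$ on $[0,1]$ we get $\Pr(f>1)\le\exp(-b(1-2\Theta)/B)\le n^{-3}$. The function $f$ is constant on each of the $N_L\le n^2$ cells of $\mathcal A_L$. So $f\le1$ everywhere with probability at least $1-1/n$.

\emph{Step 2: the quantized points.} Suppose that $f\le1$. The remainder $(1-f)\bar P$ has mass $1-\Theta$. To a quantizing branch of $\Psi$ with probability $\pi$ and codebook $\cC$, assign the share $\pi/(1-\Theta)$ of this remainder. Match each point to its nearest codeword as far as the masses permit, and match the rest at cost at most $4$ per unit mass. With $P_b$ the empirical law of the $X_i$, the cost of the branch is at most
\begin{equation}\label{branch}
\frac\pi{1-\Theta}\Big[\int(1-f)\ell_\cC\,d\bar P+2\big\|(c_\cC)_\#\big((1-f)\bar P\big)-(1-\Theta)(c_\cC)_\#P_b\big\|_1\Big].
\end{equation}
The vector inside the norm equals $(c_\cC)_\#P$ minus the average of the independent probability vectors
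\[
(1-\Theta)\delta_{c_\cC(X_i)}+\sum_l\theta_l\,(c_\cC)_\#\bar P(\cdot\mid A_{il}).
\]
These have mean $(c_\cC)_\#P$, and the variance of each coordinate is at most its mean. By Cauchy--Schwarz, the expected $\ell^1$ norm is at most $\sqrt{|\cC|/b}$. The unconditional expectation of \eqref{branch} over the second half is therefore at most $\pi(R(\cC)+4\sqrt{|\cC|/b})$.

Let $\mathcal W$ be the cost in Step 1 plus the sum of the expressions \eqref{branch}. Then $W_2^2(\widehat P,P)\le\mathcal W$ when $f\le1$. In all cases $W_2^2\le4$ and $\mathcal W\ge-1$, since $\ell_\cC\le1$ and $\int f\,d\bar P=\Theta$. Hence $\E W_2^2(\widehat P,P)\le\E\mathcal W+5/n$. The expected cost in Step 1 is $\sum_l\theta_lM_l$.

\emph{Step 3: summation.} By Lemma \ref{stat}(i) and $\min(1,x)\le\sqrt x$,
\[
\E\big[R(\cC(N))+4\sqrt{|\cC(N)|/b}\big]\le q(N)+C\log^2n\sqrt{N/n}.
\]
Combine this with Lemma \ref{memo} and $q(N_l)\le Q_l$. The terms in $q_*$ cancel by the choice of $\pi_*$, and
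\begin{align}
\E W_2^2(\widehat P,P)\le{}&10\Theta Q_j+\sum_{l=l_0}^J\pi_lQ_l+\sum_{l=J+1}^L2\theta_lt_lQ_l\label{mix}\\
&+Lg+\frac5n+C\log^2n\Big(\Theta\sqrt{N_*/n}+\sum_{l=l_0}^J\pi_l\sqrt{N_l/n}\Big).\label{err}
\end{align}

The coefficients in \eqref{mix} sum to $\Theta+\pi_*+\sum_l\pi_l=1$. Their tails satisfy $\omega_l=1$ for $l\le j$ and $\omega_l=1-10\Theta\ge1/2$ for $j<l\le l_0$. Since $\theta_lt_l=4^{-l}/g$, we also have $\omega_l\ge4^{-l}/g$ for $l_0<l\le L$. By Lemma \ref{approx}, the right side of \eqref{mix} is at most
\[
\cH_P(\bE,\bD)+C(g+\Theta4^{-j}+Lg)\le\cH_P(\bE,\bD)+CLg .
\]

For \eqref{err}, use $n^{-1/2}\le g^{(k-1)/2}$. If $l_0\le l\le J$, then $\pi_l\le2g4^{L-l}$ and $L-l\ge L/(k-4)$. Thus
\[
\pi_l\sqrt{N_l/n}\le2g\,2^{L/2-(k-4)(L-l)/2}\le2g .
\]
Finally, $N_*\le CN_j^2\log^2n$ and $j\le2L/(k-4)+2$, so
\[
\Theta\sqrt{N_*/n}\le Cg\log n\cdot2^{(k+2)j-(k-1)L/2}\le Cg\log n .
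\]
The last inequality uses $4(k+2)\le(k-1)(k-4)$, which holds for $k\ge10$. So \eqref{err} is at most $Cg\log^3n$. Since $g\le C(\log n/n)^{1/(k-1)}$, taking the infimum over $(\bE,\bD)$ proves the theorem.
\end{proof}

\section{Main Result}\label{Es}

In both proofs $P$ is uniform on random atoms $x_1,\dots,x_I$, and we bound the excess error on average over the atoms. The sample is $x_{\tau_1},\dots,x_{\tau_n}$, with independent uniform indices. An index is \emph{unseen} if it is not among the $\tau_i$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the distributions.} Let $M\ge2$ be an integer. Put $N=M^k$, $h=1/(M\sqrt{2k})$, $d'=d-k$ and $I=n^2$, and let $a\in[h,1/2]$. Let $z_1,\dots,z_N$ be a grid of spacing $h$ in $[0,1/\sqrt{2k}]^k$. Draw independent uniform vectors $\vartheta_1,\dots,\vartheta_N\in\{\pm1\}^{d'}$. Independently for each $\tau\le I$, draw a uniform label $A_\tau\le N$, and then $W_\tau\in\{\pm1\}^{d'}$ with independent coordinates and mean $a\vartheta_{A_\tau}$. Set
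\[
x_\tau=(z_{A_\tau},w_\tau)\in\B,\qquad w_\tau=W_\tau/\sqrt{2d'} .
\]
Let $\bE$ read the first $k$ coordinates on $\B$, and let $\bD(z_i)=(z_i,h\vartheta_i/\sqrt{2d'})$. These maps extend with Lipschitz constants $1$ and $\sqrt3$. Hence
\begin{equation}\label{oracle}
\E\,\delta_0(P)\le\tfrac12(1-2ah+h^2)\le\tfrac12-\tfrac12ah .
\end{equation}

\emph{Step 2: the information in the sample.} Let $\mathcal G$ be generated by the sample, its indices, all the labels, and the estimator's randomness. Given $\mathcal G$, each $W_\tau$ has independent coordinates. Put $\bar w_\tau=\E[w_\tau\mid\mathcal G]$.

Suppose that $r$ distinct observed indices have label $i$. They carry mutual information at most $ra^2$ about each coordinate of $\vartheta_i$. By Pinsker's inequality, the posterior mean of that coordinate has second moment at most $2ra^2$. The label of an unseen index is independent of the observed labels, so for that label $\E r\le n/N$. Therefore
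\begin{equation}\label{post}
\E\big[|\bar w_\tau|^2\mathbf 1\{\tau\text{ unseen}\}\big]\le a^4n/N .
\end{equation}

\emph{Step 3: prediction from a list.} Let $\tau$ be uniform and independent of all the preceding variables. Let $\mathcal L$ be a random list of at most $K$ vectors that is conditionally independent of the atoms given $\mathcal G$. Let $Y\in\mathcal L$ be chosen in any way. Define $Z$ as the maximum of $|\langle w_{\tau'}-\bar w_{\tau'},e\rangle|$ over $\tau'\le I$ and over the unit directions $e$ of the last $d'$ coordinates of vectors in $\mathcal L$. Lemma \ref{pack}(ii), applied given $(\mathcal G,\mathcal L)$, shows that $\E Z^2\le C\log(2IK)/d'$.

If $y$ denotes the last $d'$ coordinates of $Y$, then
\[
|x_\tau-Y|^2\ge\tfrac12-2|y|(|\bar w_\tau|+Z)+|y|^2\ge\tfrac12-2|\bar w_\tau|^2-2Z^2 .
\]
The index $\tau$ is unseen with probability at least $1-1/n$. With \eqref{oracle} and \eqref{post} we obtain
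\begin{equation}\label{list}
\E|x_\tau-Y|^2-\E\,\delta_0(P)\ge\frac{ah}2-2(2k)^{k/2}a^4h^kn-\frac1n-\frac{C\log(nK)}{d'} .
\end{equation}
Choose $M$ so that $h$ is a small constant multiple of $n^{-1/(k+2)}$, and take $a=h$. The first two terms then total at least $cn^{-2/(k+2)}$. Alternatively, let $h$ be a small constant multiple of $n^{-1/(k-1)}$, and take $a=1/2$. They then total at least $cn^{-1/(k-1)}$. Use the better choice. Since $1/n=o(\rho_n)$, the right side of \eqref{list} is at least $c\rho_n$ whenever $d\ge C\rho_n^{-1}\log(nK)$.

\emph{Step 4: conclusion.} For (i), let $\mathcal L$ be a maximal $1/n$-separated subset of $\widetilde\bD(\widetilde\bE(\B))$. By Lemma \ref{pack}(i), we may take $K\le(3\Lambda n)^m$. Let $Y$ be the point of $\mathcal L$ nearest to $\widetilde\bD(\widetilde\bE(x_\tau))$. This rounding changes the loss by at most $4/n$, so (i) follows.

For (ii), given the atoms and $\mathcal G$, draw $(\tau,Y)$ so that $\tau$ is uniform and $(x_\tau,Y)$ is an optimal coupling of $P$ and $\widetilde P$. The conditional law of $Y$ is $\widetilde P$, which is $\mathcal G$-measurable. So Step 3 applies with $\mathcal L=\{Y\}$ and $K=1$.

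The last assertion follows from Theorems \ref{upper} and \ref{gen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}]
The benchmark encoder will read a label from a random tag, which a learner cannot interpret on unseen points. Put
\[
M=\lceil2(5\Lambda)^{m/k}\rceil,\qquad N=M^k\ge2(5\Lambda)^m,\qquad h=\frac1{2M\sqrt k}.
\]
Then $h^2\ge c\varepsilon$. Let $d'=\lceil d/2\rceil$. The hypothesis gives $d\ge C\log N$, so the unit ball of $\R^{d-d'}$ contains points $v_1,\dots,v_N$ at mutual distance at least one. Normalized random sign vectors have this property with positive probability.

Let $P_0$ be the law of $(hv_A,w)$, where $A$ is uniform on $\{1,\dots,N\}$ and $w$ is independent and uniform on $\{\pm1\}^{d'}/\sqrt{2d'}$. Draw $I=\lceil e^{d/20}\rceil$ independent atoms $x_\tau=(hv_{A_\tau},w_\tau)$ from $P_0$, and assume $n\le e^{d/40}$.

By Hoeffding's inequality, two given tags $w_\tau,w_{\tau'}$ are closer than $1/2$ with probability at most $e^{-d/8}$. So all tags are $1/2$-separated with probability at least $1-4e^{-d/40}$. On this event take a grid $z_1,\dots,z_N$ of spacing $h$ in $[0,1/(2\sqrt k)]^k$. Its diameter is at most $1/2$. The maps $\bE(x_\tau)=z_{A_\tau}$ and $\bD(z_i)=(hv_i,0)$ extend with Lipschitz constants $1$ and $2$, and their error is $1/2$. Hence
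\[
\E\,\delta_0(P)\le\tfrac12+4e^{-d/40}.
\]

Now let $(\bE,\bD)$ be any pair of type $(m,\Lambda)$. Fix $w$. The $N$ points $(hv_i,w)$ lie in a ball of radius $h$. Consider those whose first block is reconstructed to within $h/4$. Their reconstructions are $h/2$-separated, so by Lemma \ref{pack}(i) there are at most $(5\Lambda)^m\le N/2$ of them. The first block thus contributes at least $h^2/32$ to $\cH_{P_0}(\bE,\bD)$.

For the second block, round the reconstruction to a $1/d$-net with at most $(3\Lambda d)^m$ points. Use $|w-y|^2\ge\frac12-\langle w,y/|y|\rangle^2$ and Lemma \ref{pack}(ii). Altogether,
\[
\cH_{P_0}(\bE,\bD)\ge\frac12+\frac{h^2}{32}-\frac{Cm\log(3\Lambda d)}d .
\]

A uniform index is unseen with probability at least $1-e^{-d/40}$. Its atom then has law $P_0$ and is independent of the estimator. The average excess error is therefore at least $h^2/32-Cm\log(3\Lambda d)/d-Ce^{-d/40}\ge c\varepsilon$.
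\end{proof}

\section{Auxiliary Lemmas}\label{Fs}

\begin{lemma}\label{select}
Among $K$ fixed events $G$, let $\widehat G$ have the largest empirical frequency $P_b(G)$ in $b$ independent draws from $P$. Then $\E P(\widehat G)\ge\frac12\big(\max_GP(G)-\log K/b\big)$.
\end{lemma}
\begin{proof}
We have $\E e^{bP_b(G)}\le e^{2bP(G)}$. By Jensen's inequality, $\E\max_G(P_b(G)-2P(G))\le\log K/b$. Also $\E P_b(\widehat G)\ge\max_GP(G)$.
\end{proof}

\begin{lemma}\label{average}
Let $\bar Y$ be the average of $s$ i.i.d.\ vectors $Y_i\in\B$ with mean $\mu$. For each $x\in\B$, with probability at least $1/32$, we have $|x-\bar Y|^2\le|x-\mu|^2+48/s$.
\end{lemma}
\begin{proof}
Let $Z=\sum_i\langle x-\mu,Y_i-\mu\rangle$ and $V=\E Z^2$. The summands are centered and bounded by $4$. If $V\le16$, then $\Pr(Z\ge-8)\ge3/4$. Otherwise $\E Z^4\le3V^2+16V\le4V^2$, and H\"older's inequality gives $(\E|Z|)^2\ge V/4$. In that case $\Pr(Z>0)\ge(\E Z_+)^2/V\ge1/16$. Also $\Pr(|\bar Y-\mu|^2>32/s)\le1/32$. Conclude from $|x-\bar Y|^2=|x-\mu|^2-2Z/s+|\bar Y-\mu|^2$.
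\end{proof}

\begin{lemma}[cf.\ \cite{mpvx}]\label{clock}
Let $f_v=a_v+\zeta_v$, with finitely many fixed $a_v$ and independent standard exponential $\zeta_v$. For $t>0$, the probability that more than $s$ of the $f_v$ exceed $\max_vf_v-t$ is at most $(1-e^{-t})^s$.
\end{lemma}
\begin{proof}
Condition on the set of indices of the $s$ largest values and on all the other values, whose maximum we call $y$. The $s$ largest values are then independent, each distributed as $\max(a_v,y)$ plus a standard exponential variable. The event requires all of them to be below $y+t$.
\end{proof}

\begin{lemma}\label{pack}
(i) If $(\bE,\bD)$ has type $(m,\Lambda)$, the image under $\bD\circ\bE$ of a ball of radius $r$ contains at most $(1+2\Lambda r/\epsilon)^m$ points at mutual distance at least $\epsilon$.

(ii) Let $w_1,\dots,w_K$ be random vectors in $\{\pm1\}^{d'}/\sqrt{2d'}$, each with independent coordinates, and let $e_1,\dots,e_K$ be unit vectors. Then $\E\max_i\langle w_i-\E w_i,e_i\rangle^2\le C\log(2K)/d'$.
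\end{lemma}
\begin{proof}
For (i), the corresponding codes are $\epsilon/\Lip(\bD)$-separated and lie in a ball of radius $r\Lip(\bE)$. Compare volumes. For (ii), Hoeffding's inequality shows that the maximum exceeds $t$ with probability at most $2Ke^{-d't}$. Integrate the minimum of this bound and one.
\end{proof}

\end{document}
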